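\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Per-Arm Cost of Generic Outlier Detection in Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban and He (KDD 2020) defined $(\epsilon,\rho)$-outlier arm groups and ranked them with GOLD, a round-robin algorithm. We determine how many pulls per arm this task requires. For $n$ arms and outliers at distance at least $g$ from the normal arms, where $g\le n^{-1/3}$, the optimal number is $(3+o(1))(1+1/\epsilon)^2g^{-2}\log n$ for every fixed $\epsilon\le 6$. We also give the exact constant for larger $\epsilon$. Below this threshold, no algorithm can reliably tell whether the outliers lie above or below the normal arms. We then treat the extension to $k$-th nearest neighbors, which Ban and He left open. For every $k$, every $\epsilon\le1$ and error probability $\delta$, the optimal number has order
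$g^{-2}[\log n+\epsilon^{-2}(\log\frac1\delta+\log^4(n/k)/\log^3 n)]$.
\end{abstract}

\maketitle

\section{Introduction}

Pure exploration in the Multi-Armed Bandit (MAB) asks a learner to find arms of a prescribed kind from noisy rewards. In outlier arm detection, these are the arms whose expected rewards lie far from the rest \cite{zww}. Ban and He \cite{bh} gave a definition that also covers outliers below or between the normal arms. Roughly, a set of fewer than $(1-\rho)n$ arms is an outlier group if its \emph{margin}, the distance to the other arms, exceeds $1+\epsilon$ times every gap between neighboring normal arms. Their algorithm GOLD sweeps through the arms repeatedly and returns a ranking in which each such group should come first.

In this paper, we ask how many pulls \emph{per arm} this task needs. This quantity is the number of sweeps of a round-robin algorithm. It is also the running time when the arms are sampled in parallel, and the amount of data that each arm must be able to supply. Two questions remain after \cite{bh}.

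First, how far can the number of sweeps be reduced? GOLD requires $\epsilon>e^{1/16}-1$, and \cite{bh} proves no lower bound for other algorithms.

Second, does a more robust notion of neighborhood help? Ban and He suggest measuring the distance to the $k$-th nearest neighbors, and leave this for future work.

Both answers depend on how well one can tell an empty gap from a gap that a few hidden arms bridge. The following heuristic explains the constant $3$ that we will prove. With $m$ pulls per arm, put $W=\sqrt{\log n/(2m)}$. An empty gap flanked by $n^{1-\theta}$ arms appears shorter by $2\sqrt{1-\theta}\,W$. An instance can also hold $n^{\theta}$ bridged gaps with such flanks, and in one of them two bridging arms drift apart by $\sqrt{2\theta}\,W$. The sum of these effects peaks at $\theta=1/3$, where it equals $\sqrt6\,W$. For margin $g$, it must stay below $g-g/(1+\epsilon)$.

Our contributions are the following.
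\begin{enumerate}
\item For the problem of \cite{bh} and margins $g\le n^{-1/3}$, we find the optimal number of pulls per arm with its leading constant, for every $\epsilon>0$ (Theorem~\ref{t:sharp}). The ranking rule that attains it does not use $\epsilon$ or $g$. For the two values of $\epsilon$ used to generate the data in \cite{bh}, GOLD needs more than four times as many sweeps to separate the outliers.
\item For $k$-th nearest neighbors, we find the optimal order jointly in $n,k,\epsilon,\delta$ and $g$ (Theorem~\ref{t:order}). Taking $k=n^{0.99}$ gains only a constant factor. For fixed $\delta$, the factor $\log n$ that multiplies $\epsilon^{-2}$ disappears exactly when $\log(n/k)=O(\log^{3/4}n)$.
\item We give a stopping rule that needs no knowledge of the margin and is optimal up to an iterated logarithm (Theorem~\ref{t:stop}).
\end{enumerate}

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 its analysis, together with the lower bounds. Section 6 compares the results with GOLD, and Section 7 concludes.

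\section{Related Work}

\noindent\textbf{MAB problems.} Simchowitz et al.\ \cite{sjr} show that in best-arm and top-$k$ identification, individual arms can need an extra logarithmic factor of pulls. Katariya et al.\ \cite{ktn} identify the largest gap between adjacent means, and Chandran et al.\ \cite{ckb} study single-linkage clustering of arms. The last two works count total pulls for exact identification, without a multiplicative slack.

\noindent\textbf{Estimation from noisy means.} We borrow three ideas from statistics. Subtracting the typical maximum of the noise to estimate an endpoint comes from \cite{gt,bky}. We apply this correction with a local count of arms. Hiding one shifted mean among many, and truncating the likelihood ratio, is the method of sparse signal detection \cite{ing,dj}. Using the growth of a Chebyshev polynomial outside its interval, in both an estimator and a moment-matching lower bound, follows Wu and Yang's work on support size \cite{wy}. We localize it with a first batch of samples as in \cite{hjw}, and use the binomial moment estimators of \cite{tkv}.

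\noindent\textbf{Outlier detection in MAB.} Zhuang et al.\ \cite{zww} and Zhang et al.\ \cite{zzzz} define outliers by a threshold built from the mean and standard deviation of the expected rewards. Zhu et al.\ \cite{zkn} use the median and the median absolute deviation, and prove a worst-case lower bound that is tight up to logarithmic factors. These thresholds do not capture intermediate outliers. For the definition of \cite{bh}, we know of no published lower bound and no published treatment of $k>1$.

\section{Problem Definition}

Let $\Psi=\{1,\dots,n\}$. Arm $i$ yields i.i.d.\ rewards in $[0,1]$ with mean $y_i$, independently of the other arms. Let $\epsilon>0$ and $1/2<\rho<1$, and let $k$ be an integer with $1\le k\le(1-\rho)n$. Logarithms are natural, and $n$ is large enough that $(1-\rho)n>2$.

For a set $\N$ of $N>k$ arms with means $z_1\le\dots\le z_N$, put
\[
\Diamond^k(\N)=\max_{1\le j\le N-k}(z_{j+k}-z_j).
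\]
This is the largest distance from an arm of $\N$ to its $k$-th upper or lower neighbor, where a missing neighbor counts as $0$, as in \cite{bh}.

\begin{definition}[Outlier group]
Sort the arms by mean. A nonempty set $A$ of consecutive arms is \emph{admissible} if $|A|<(1-\rho)n$, and each of the sets $\N_l$ and $\N_u$ of arms before and after $A$ is empty or has more than $(1-\rho)n$ arms. The nonempty ones are the \emph{blocks} of $A$. Put
\[
g(A)=\min_{i\in A,\,j\notin A}|y_i-y_j|,\qquad
\gamma(A)=\max_{\text{blocks }\N}\Diamond^k(\N).
\]
An admissible $A$ is an $(\epsilon,\rho,k)$-\emph{outlier group} if $g(A)>(1+\epsilon)\gamma(A)$.
\end{definition}

For $k=1$ this is Definition 3.2 of \cite{bh}. We call $g(A)$ the margin, and the one or two gaps between $A$ and its blocks the \emph{boundary gaps}. A ranking \emph{puts $A$ first} if every arm of $A$ precedes every other arm.

\smallskip
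\noindent\textbf{Problem Definition.} Given $g>0$ and $\delta>0$, return a ranking that, on every instance and with probability at least $1-\delta$, puts first every outlier group of margin at least $g$. Let $m^*$ be the least $m$ for which some algorithm does this while pulling no arm more than $m$ times. The algorithm may be adaptive and randomized, and may know all the parameters.
\smallskip

Section 5.3 removes the parameter $g$. Replacing each reward $x$ by a Bernoulli$(x)$ variable preserves the means, so we assume Bernoulli rewards throughout. In lower bounds we give the learner $m$ rewards of every arm, from which any adaptive algorithm can be simulated.

Unlike \cite{bh}, we allow equal means. The lower bounds do not depend on this. In a hard instance, replace $y_i$ by $\frac12+(1+t)(y_i-\frac12)+t^2i$. For small $t>0$ this breaks all ties, preserves each outlier group, does not decrease its margin, and changes the law of the data arbitrarily little.

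\section{Proposed Ranking Algorithm}

Our algorithm, Corrected Gap Ranking (CGR), keeps the ranking principle of GOLD but changes the order in which edges are deleted.

\subsection{Preliminaries}

Pull every arm $m$ times and sort the empirical means $\hat y_i$. An \emph{empirical gap} is the interval $G=[\hat a,\hat a']$ between two consecutive arms in this order, and $|G|$ is its length. Put
\[
\beta(M)=\sqrt{\frac{\log M}{2m}},\qquad W=\beta(n),\qquad w=2W .
\]
Hoeffding's inequality bounds the probability of a deviation $t$ in a given direction by $e^{-2mt^2}$. Hence the event
\[
\mathcal E=\{|\hat y_i-y_i|\le w\text{ for all }i\}
\]
fails with probability at most $2n^{-3}$. On $\mathcal E$, the sorted empirical means are also within $w$ of the sorted true means.

We use two scores for gaps. The first is meant for fixed $k$.

\begin{definition}[Count score]
Let $M_G$ be the number of empirical means within distance $6W$ of $G$. Set $s(G)=|G|+2\beta(M_G)$.
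\end{definition}

The second score uses another batch of $m$ pulls per arm, with reward sums $X_i$. For a polynomial $f(x)=\sum_{r\le m}c_rx^r$, the statistic
\[
U_i(f)=\sum_r c_r\binom{X_i}{r}\Big/\binom mr
\]
is unbiased for $f(y_i)$. Let $D=\lfloor(\log n)/16\rfloor$ and $p=\lceil k/2\rceil$. Let $T_D$ be the Chebyshev polynomial of degree $D$, and put
\[
f_t(x)=T_D\Big(1+\frac{x-t}{2w}\Big).
\]

\begin{definition}[Polynomial score]\label{d:poly}
If $|G|\le2w$, set $s(G)=|G|$. Otherwise call $G$ \emph{long}, and let $B_G$ be the set of arms left of $G$ with $\hat y_i\ge\hat a-2w$. Call the left side of $G$ \emph{thin} if fewer than $p$ arms left of $G$ have $\hat y_i\ge\hat a-|G|/2$. Let $\tilde a$ be the largest of these candidates:
\begin{enumerate}
\item[(i)] the point $\hat a-w$;
\item[(ii)] each grid point $t=\hat a-w+jw/D^2$, $j=0,\dots,2D^2$, at which $F_G(t)=\sum_{i\in B_G}U_i(f_t)$ is at least $2n$;
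\item[(iii)] if the left side is thin, $X_i/m$ for the last arm $i$ left of $G$.
\end{enumerate}
Define $\tilde a'$ by the mirror-image rule, and set $s(G)=\tilde a'-\tilde a$.
\end{definition}

\subsection{CGR Algorithm}

\textit{Step 1: Pull.} Collect one or two batches, as the score requires.

\textit{Step 2: Score.} Join consecutive arms of the empirical order into a path, and give each edge the score of its gap.

\textit{Step 3: Rank.} Delete the edges in decreasing order of score. Append each arm to the ranking as soon as its connected component has fewer than $(1-\rho)n$ arms. Break all ties arbitrarily.

\section{Theoretical Analysis}

We first find the exact constant for fixed $k$, then the order for all $k$, and finally a stopping rule. The proofs for Sections 5.1 and 5.2 are in the Appendix.

\subsection{The Exact Constant for Fixed $k$}

With $x_+=\max(x,0)$, define
\begin{gather*}
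\Phi(u)=2k\sum_{j=0}^{\infty}\Big(\frac\epsilon2-j-u\Big)_+^2,\qquad
V=\min_{u\ge0}\{u^2+\Phi(u)\},\\
m_0=\frac{(1+\epsilon)^2}{2V}\cdot\frac{\log n}{g^2}.
\end{gather*}

\begin{theorem}\label{t:sharp}
Fix $\epsilon$, $\rho$, $k$ and $\delta\in(0,1/2)$. If $n\to\infty$ and $0<g\le n^{-1/3}$, then $m^*=(1+o(1))m_0$. In particular, for $\epsilon\le4k+2$,
\[
m^*=(1+o(1))\Big(2+\frac1k\Big)\Big(1+\frac1\epsilon\Big)^2\frac{\log n}{g^2}.
\]
\end{theorem}

The proof rests on four lemmas. The first two are deterministic and hold for every $k$. Lemma~\ref{l:rank} is the argument behind GOLD.

\begin{lemma}\label{l:rank}
Let $A$ be an outlier group. Suppose that the empirical order lists $\N_l$, $A$, $\N_u$ in this order, and that each boundary gap has a higher score than every gap inside a block. Then CGR puts $A$ first.
\end{lemma}

\begin{lemma}\label{l:nest}
The outlier groups of an instance form a chain under inclusion. If $A\subsetneq A'$ are two of them, then $g(A)>(1+\epsilon)g(A')$.
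\end{lemma}

Lemma~\ref{l:upper} gives the upper bound, with no restriction on the margin.

\begin{lemma}\label{l:upper}
Fix $\epsilon,\rho,k$ and $\alpha>0$. Let $g\le1$ and $m=\lceil(1+\alpha)m_0\rceil$. With probability $1-o(1)$, uniformly over instances, CGR with the count score puts first every outlier group of margin at least $g$.
\end{lemma}

Lemma~\ref{l:lower} constructs the examples. In one the outliers are the top arms, and in the other they are the bottom arms.

\begin{lemma}\label{l:lower}
Fix $\epsilon,\rho,k$ and $\alpha\in(0,1)$. Let $g\le n^{-1/3}$ and $m=\lfloor(1-\alpha)m_0\rfloor$. For large $n$, there are two arms $i_+,i_-$ and two random instances $\nu_+,\nu_-$ with the following properties.
\begin{enumerate}
\item Each realization of $\nu_\pm$ has an admissible set $A$ that contains $i_\pm$ but not $i_\mp$, with $g(A)=g$ and $\gamma(A)\le g/(1+\epsilon)$.
\item The laws $P_+,P_-$ of $m$ rewards of every arm are at total variation distance $o(1)$.
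\end{enumerate}
\end{lemma}

\subsection{The Optimal Order for All $k$}

Put $K=n/k$, which exceeds $2$, and
\[
H=\log n+\frac1{\epsilon^2}\Big(\log\frac1\delta+\frac{\log^4K}{\log^3n}\Big).
\]

\begin{theorem}\label{t:order}
There are positive constants $c,C,n_0$, depending only on $\rho$, such that
\[
cH/g^2\le m^*\le CH/g^2
\]
for all $n\ge n_0$, $1\le k\le(1-\rho)n$, $\epsilon\in(0,1]$ and $g,\delta\in(0,1/8]$.
\end{theorem}

Two lemmas account for the last term of $H$. Lemma~\ref{l:poly} shows that the end of a gap can be located far more precisely than the uniform error $w$, provided that many arms lie near it.

\begin{lemma}\label{l:poly}
Let $n$ be large and $m\ge D$, and condition on a first batch in $\mathcal E$. With probability at least $1-n^{-2/3}$, the following statements and their mirror images hold for every long gap $G$. Let $a_1\ge a_2\ge\cdots$ be the true means of the arms left of $G$.
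\begin{enumerate}
\item Every candidate of type (i) or (ii) is at most $a_1$.
\item If $a_p$ exists, some candidate of type (i) or (ii) is at least $a_p-\kappa$, where $\kappa=O(w\log^2K/\log^2n)$.
\end{enumerate}
\end{lemma}

Lemma~\ref{l:moment} shows that this precision cannot be improved.

\begin{lemma}\label{l:moment}
Let $m,L\ge1$ be integers and $\omega=\sqrt{L/m}/10$, and suppose $0<\lambda\le\omega\le g\le1/8$. There are finitely supported probability measures $\mu_0$ on $[g,g+\omega]$ and $\mu_1$ on $\{g-\lambda\}\cup[g,g+\omega]$ such that:
\begin{enumerate}
\item $\mu_1(\{g-\lambda\})\ge\exp(-2L\sqrt{\lambda/\omega})$;
\item the laws of $m$ rewards of an arm with mean $\frac12+d$, for $d\sim\mu_0$ and for $d\sim\mu_1$, are within total variation distance $2^{-L}$.
\end{enumerate}
\end{lemma}

\subsection{Termination without a Known Margin}

The problem in \cite{bh} asks for all outlier groups, and the learner must decide when to stop. Let $\gamma_*$ be the minimum of $\gamma(A)$ over admissible sets $A$. Every outlier group has margin above $\gamma_*$. Moreover $\gamma_*\ge k\min_{i\ne j}|y_i-y_j|$, and this minimum is the parameter in the bound of \cite{bh}.

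\begin{theorem}\label{t:stop}
Let $n,k,\epsilon,\delta$ be as in Theorem~\ref{t:order}. There is an algorithm that, on every instance with $\gamma_*>0$ and with probability at least $1-\delta$, puts every outlier group first and stops within
\[
O\big(\gamma_*^{-2}[H+\log\log(12/\gamma_*)]\big)
\]
sweeps. Conversely, let $\gamma_0\le1/24$. Suppose that on every instance with $\gamma_*\ge\gamma_0$, an algorithm is correct and uses at most $m$ pulls per arm with probability at least $1-\delta$. Then $m=\Omega(H/\gamma_0^2)$.
\end{theorem}

\begin{proof}
In phase $t=3,4,\dots$, estimate all means to within $2^{-t}$ with failure probability $\delta/(4t^2)$. This takes $O(4^t\log(nt/\delta))$ sweeps. Compute $\gamma_*$ for the estimated means, and end the phases once this value is at least $4\cdot2^{-t}$. With probability at least $1-\delta/2$, its error is at most $2\cdot2^{-t}$ in every phase. The last phase then satisfies $\gamma_*/12\le2^{-t}\le\gamma_*/2$. Now apply Theorem~\ref{t:order} with fresh pulls, $g=2^{-t}$ and error probability $\delta/2$.

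For the converse, stop the algorithm before it exceeds $m$ pulls of any arm, and use the hard instances of Theorem~\ref{t:order} with $g=3\gamma_0$. Each has at least $\rho n$ arms at $1/2$, with a gap of at least $g/3$ on both sides. An admissible set cannot contain all these arms, so it leaves one of the two gaps inside a block. Hence $\gamma_*\ge\gamma_0$.
\end{proof}

\section{Comparison with GOLD}

GOLD pulls more than $\rho n$ arms in every sweep. Any algorithm that keeps this sampling rule therefore needs a total budget of at least $\rho n\,m^*$ pulls, however it processes the rewards.

For rewards in $[0,1]$, GOLD uses the radius $\beta_T=\beta(\pi^2nT^2/(6\delta))$, where $T$ is the total number of pulls. It deletes an edge when the empirical distance exceeds $b$ times the sum of the two radii, where
\[
b=\frac{1+\epsilon+e^{1/16}}{1+\epsilon-e^{1/16}}.
\]
To disconnect a group of margin $g$, it must delete the edge between the two arms that realize the margin. With probability $1-o(1)$, the errors of these two arms are $o(\beta_T)$ at all times, by the maximal form of Hoeffding's inequality on dyadic blocks. So the deletion requires $2b\beta_T\le(1+o(1))g$. Since $T\ge\rho n(m-1)$, for $g\le n^{-1/3}$ this gives
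\[
m\ge(2-o(1))\,b^2\,\frac{\log(n^3m^2)}{g^2}\ge\Big(\frac{26}{3}-o(1)\Big)b^2\,\frac{\log n}{g^2}.
\]
The table lists the coefficients of $g^{-2}\log n$ for $k=1$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\epsilon$ & $0.5$ & $1$ & $2.5$ & $5$\\
\midrule
GOLD, at least & $300$ & $92$ & $30.4$ & $17.7$\\
Optimal (CGR) & $27$ & $12$ & $5.88$ & $4.32$\\
\bottomrule
\end{tabular}
\end{center}

Both rows count the sweeps needed to separate a group of margin $g$. Neither includes the cost of deciding when to stop.

\section{Conclusion}

We have determined the number of pulls per arm needed for generic outlier detection, asymptotically exactly for fixed $k$ and up to constants for all $k$. For the original definition, the factor $\epsilon^{-2}\log n$ cannot be avoided. For $k$-th neighbors, its logarithm can be removed only when $k$ is close to $n$.

The results have two limits. The lower bounds concern the most-pulled arm, so a learner that samples very unevenly may use fewer than $nm^*$ pulls in total. Also, for margins above $n^{-1/3}$ we obtain the optimal order for $\epsilon\le1$ and $g\le1/8$, but not the optimal constant.

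\section{Appendix}

We first record some facts about $V$. The function $u^2+\Phi(u)$ is strictly convex and differentiable. Its derivative is negative at $0$ and positive at $\epsilon/2$. So its minimizer $u_*$ lies in $(0,\epsilon/2)$ and satisfies
\[
u_*=2k\sum_jx_j,\qquad x_j=(\epsilon/2-j-u_*)_+ .
\]
It follows that $\Phi(u_*)=2k\sum_jx_j^2\le u_*^2/(2k)$. Hence
\begin{equation}\label{e:V}
0<V<\frac{\epsilon^2}{4},\qquad 0<\frac{\Phi(u_*)}{V}\le\frac1{2k+1}\le\frac13 .
\end{equation}
If $\epsilon\le4k+2$, the equation for $u_*$ is solved by $u_*=k\epsilon/(2k+1)$, with $x_j=0$ for $j\ge1$. In this case
\begin{equation}\label{e:Vsmall}
V=k\epsilon^2/(4k+2).
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{l:rank}}
\begin{proof}
When the last boundary edge is deleted, every block is still connected, so none of its arms has been ranked. Every arm of $A$ then lies in a component of size at most $|A|<(1-\rho)n$, so it has been ranked.
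\end{proof}

\noindent\textbf{Proof of Lemma~\ref{l:nest}}
\begin{proof}
Run Step 3 on the true order, with the true gap lengths as scores. A gap inside a block of $A$ has length at most $\gamma(A)$. By Lemma~\ref{l:rank}, every outlier group is a prefix of the resulting ranking, so the groups form a chain. If $A\subsetneq A'$, then $A'$ contains part of a block of $A$ and is too small to contain all of it. Thus a boundary gap of $A'$ lies in that block, and $g(A')\le\gamma(A)<g(A)/(1+\epsilon)$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{l:upper}}
\begin{proof}
By \eqref{e:V}, $W\le\epsilon g/(2+2\epsilon)$. So a group with $g(A)\ge5g$ has $g(A)-\gamma(A)>10W$. On $\mathcal E$, it is ordered correctly relative to its blocks, its boundary scores are at least $g(A)-4W$, and the scores inside its blocks are at most $\gamma(A)+6W$. By Lemma~\ref{l:rank}, all these groups are put first on $\mathcal E$. By Lemma~\ref{l:nest}, only $O(1)$ groups have margin in $[g,5g)$, so it suffices to treat one of them.

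Fix such a group $A$ and put $\gamma=g(A)/(1+\epsilon)$. Then
\begin{equation}\label{e:m}
\gamma(A)<\gamma,\qquad 2m\gamma^2V\ge(1+\alpha)\log n,\qquad W\le\sqrt V\gamma .
\end{equation}
Choose a constant $\eta\in(0,1/2)$ so small that
\begin{equation}\label{e:eta}
5\eta\le\frac\epsilon2-\sqrt V,\qquad
V-4\eta\sqrt V-4\eta^2\ge\frac{1+\alpha/2}{1+\alpha}\,V .
\end{equation}
Put $\xi=\eta\gamma$, so that $m\xi^2\to\infty$.

\emph{Boundary gaps.} Let $[a,a']$ be a true boundary gap. Let $M$ and $M'$ count the true means in $[a-2W,a]$ and $[a',a'+2W]$. Except with probability
\[
Me^{-2m(\beta(M)+\xi)^2}\le e^{-2m\xi^2}=o(1),
\]
none of the first $M$ arms has an empirical mean above $a+\beta(M)+\xi$. On $\mathcal E$, no lower arm does either. The same holds on the other side. Since $2W+2\xi<\epsilon\gamma$, the two sides stay apart, and the empirical gap $G$ between them satisfies
\[
|G|\ge(1+\epsilon)\gamma-\beta(M)-\beta(M')-2\xi .
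\]
On $\mathcal E$, all the counted arms are within $6W$ of $G$, so $M_G\ge\max(M,M')$. Therefore, with probability $1-o(1)$, the order is as in Lemma~\ref{l:rank} and each boundary gap satisfies
\begin{equation}\label{e:high}
s(G)\ge(1+\epsilon)\gamma-2\xi .
\end{equation}

\emph{Gaps inside a block.} Let the block have means $z_1\le\dots\le z_N$. For $x\in\xi\mathbb Z$, let $M_x$ count all true means within $\gamma+10W$ of $x$. These numbers are deterministic, and $\sum_xM_x=O(n)$. When $M_x\ge1$, put
\[
h_x=(1+\epsilon)\gamma/2-\beta(M_x)-2\xi\ \ge\ \gamma/2+3\xi .
\]
Let $\mathcal B_x$ be the event that the block has no empirical mean in $(x-h_x,x+h_x)$ but has one on each side of this interval.

Suppose that $\mathcal E$ holds and that a gap $G$ inside the block satisfies \eqref{e:high}. Take $x\in\xi\mathbb Z$ within $\xi$ of its midpoint. Since $|G|\le\gamma+4W$, we have $M_x\ge M_G$, and hence $\mathcal B_x$ occurs. Also, $x$ is within $2W+\xi$ of $[z_1,z_N]$. It remains to show that $\sum_x\PP(\mathcal B_x)=o(1)$ over such points $x$.

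\emph{Interior points.} Suppose that $z_1+(1+\epsilon)\gamma\le x\le z_N-(1+\epsilon)\gamma$. Split $z_1,\dots,z_N$ into $k$ subsequences by index modulo $k$. Each has steps at most $\gamma$, starts at or below $x-\epsilon\gamma$, and ends at or above $x+\epsilon\gamma$. Index a subsequence so that $v_0\le x<v_1$. For each integer $0\le j<\epsilon/2$, the terms $v_{-j}$ and $v_{j+1}$ exist, and their distances to $x$ sum to at most $(2j+1)\gamma$.

An arm at distance $t$ from $x$ avoids the interval with probability at most $2\exp(-2m(h_x-t)_+^2)$. The function $(h_x-t)_+^2$ is convex and nonincreasing in $t$, so its two values on the $j$-th pair sum to at least $2(h_x-(j+\frac12)\gamma)_+^2$. Write $u=\beta(M_x)/\gamma\le\sqrt V$. Multiplying over these $O(1)$ independent arms gives
\[
\PP(\mathcal B_x)=O\big(e^{-2m\gamma^2\Phi(u+2\eta)}\big).
\]
Now $\Phi(u+2\eta)\ge V-(u+2\eta)^2$ and $e^{2m\gamma^2u^2}=M_x$. By \eqref{e:m} and \eqref{e:eta},
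\[
\PP(\mathcal B_x)=O(M_x\,n^{-1-\alpha/2}).
\]
The interior points thus contribute $O(n^{-\alpha/2})$ in total.

\emph{Points near the ends.} Only $O(1)$ points $x$ remain. If some $z_i$ is within $\gamma/2$ of $x$, then $\PP(\mathcal B_x)\le2e^{-18m\xi^2}=o(1)$. Otherwise $x\notin[z_1,z_N]$, and by symmetry we may assume $x>z_N$.

Let $X\sim\mathrm{Bin}(m,y)$ with $y<x$. For integers $j\ge m(x+\xi)$,
\[
\PP(X=j+1)\le e^{-4\xi}\,\PP(X=j).
\]
Indeed, when the left side is positive, the ratio is at most $\frac{(1-t)y}{t(1-y)}$ with $t=j/m$, and $\log\frac t{1-t}$ has slope at least $4$. Iterating and summing over $j$, every arm of the block satisfies
\[
\PP(\hat y_i\ge x+2\xi)\le e^{-4\xi\lfloor m\xi\rfloor}\,\PP(\hat y_i\ge x+\xi).
\]
Condition on the set of block arms with $\hat y_i\ge x+\xi$. On $\mathcal B_x$, this set is nonempty and all its members have $\hat y_i\ge x+2\xi$. Hence $\PP(\mathcal B_x)\le e^{-4\xi\lfloor m\xi\rfloor}=o(1)$.

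So with probability $1-o(1)$, no gap inside a block satisfies \eqref{e:high}, and Lemma~\ref{l:rank} applies.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{l:lower}}
\begin{proof}
Put $\gamma=g/(1+\epsilon)$, $\theta=\Phi(u_*)/V$ and
\[
S=\lceil n^{\theta(1-\alpha/2)}\rceil,\qquad M=\lceil n^{(1-\theta)(1-\alpha/2)}\rceil .
\]
By \eqref{e:V}, $SM=o(n)$ and $Sg\to0$. The choice of $m$ gives
\begin{equation}\label{e:split}
\begin{aligned}
2m\gamma^2u_*^2&\le(1-\alpha)(1-\theta)\log n,\\
2m\gamma^2\Phi(u_*)&\le(1-\alpha)\theta\log n .
\end{aligned}
\end{equation}

\emph{Construction.} Divide $[\frac12-Sg,\frac12+Sg]$ into $2S$ intervals of length $g$, called \emph{sites}. For each site, each of its two endpoints and each integer $0\le j<\epsilon/2$, place $k$ \emph{pools} of $M$ arms at that endpoint. Give these pools the \emph{depth} $(\epsilon/2-j)\gamma$. Place two further arms $i_\pm$ at $\frac12\pm Sg$, and all remaining arms at $\frac12$.

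A site is \emph{open} if its pools are left in place. It is \emph{bridged} if one uniformly random arm of each of its pools is moved into the site by the depth of the pool. All these choices are independent. In a bridged site, consecutive occupied points are at most $\gamma$ apart, and each holds at least $k$ arms.

In $\nu_+$, one uniformly random site above $\frac12$ is open and all other sites are bridged. Let $A$ be the set of arms above the open site. It has $o(n)$ arms and margin $g$, and it contains $i_+$ but not $i_-$. Any $k+1$ consecutive arms of its block lie on at most two adjacent occupied points, so $\gamma(A)\le\gamma$. Define $\nu_-$ symmetrically. This proves (1).

\emph{One pool.} Let $\mathsf B_y$ be the $\mathrm{Bin}(m,y)$ mass function. Consider a pool of an open site, located at $y=\frac12+o(1)$, with depth $d$ and reward sums $X_1,\dots,X_M$. By symmetry, assume that bridging moves an arm upward. The likelihood ratio of the bridged pool to the unmoved pool is
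\[
Z=\frac1M\sum_{i=1}^M\frac{\mathsf B_{y+d}(X_i)}{\mathsf B_y(X_i)} .
\]
Let $v=\min(d,u_*\gamma)$ and $J=\{j:|j-m(y+v)|\le\sqrt m\}$. Chebyshev's inequality gives $\mathsf B_{y+v}(J)\ge3/4$. Write $\mathrm{kl}$ for the Bernoulli Kullback--Leibler divergence. Since $m\gamma^2=O(\log n)$, uniformly for $j\in J$ and $y'\in\{y,y+d\}$,
\begin{align*}
\log\frac{\mathsf B_{y+v}(j)}{\mathsf B_{y'}(j)}
&=m\,\mathrm{kl}(y+v,y')+O(\sqrt m\,\gamma)\\
&=2m(y+v-y')^2+o(\log n).
\end{align*}
Therefore $q=\mathsf B_y(J)=e^{-2mv^2}n^{o(1)}$, and on $J$ we have
\[
\mathsf B_{y+d}/\mathsf B_y=e^{2mv^2-2m(d-v)^2}n^{o(1)} .
\]
By \eqref{e:split}, $Mq\to\infty$. So with probability $1-o(1)$, at least $Mq/2$ of the $X_i$ lie in $J$, and then
\begin{equation}\label{e:pool}
Z\ge e^{-2m(d-u_*\gamma)_+^2}\,n^{-o(1)} .
\end{equation}

\emph{All sites.} Let $R_t$ and $Q_t$ be the laws of the data of site $t$ when it is open and bridged, and put $L_t=dR_t/dQ_t$. Then $1/L_t$ is the product of the $O(1)$ pool ratios $Z$. The sum of $(d-u_*\gamma)_+^2$ over these pools is $\gamma^2\Phi(u_*)$. Put $\Lambda=n^{\theta(1-3\alpha/4)}$. By \eqref{e:split} and \eqref{e:pool}, $R_t(L_t>\Lambda)=o(1)$ uniformly in $t$.

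Let $P_0$ be the law of the data when all sites are bridged. Then $dP_+/dP_0=S^{-1}\sum_tL_t$, summed over the upper sites. Under $P_0$, the $L_t$ are independent with mean $1$. The variable $L_t\mathbf 1\{L_t\le\Lambda\}$ has variance at most $\Lambda$, and the remainder has mean $R_t(L_t>\Lambda)$. Thus
\[
\E_0\Big|\frac{dP_+}{dP_0}-1\Big|\le\sqrt{\Lambda/S}+2\max_tR_t(L_t>\Lambda)=o(1).
\]
The same holds for $P_-$, which proves (2).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:sharp}}
\begin{proof}
Lemma~\ref{l:upper} gives the upper bound. For the lower bound, apply Lemma~\ref{l:lower} with some $\epsilon'>\epsilon$ in place of $\epsilon$. Its sets $A$ are then $(\epsilon,\rho,k)$-outlier groups. A valid algorithm ranks $i_+$ before $i_-$ with probability at least $1-\delta$ under $P_+$ and at most $\delta$ under $P_-$. This contradicts property (2) for large $n$. Since $V$ is continuous in $\epsilon$, we may let $\epsilon'\downarrow\epsilon$ and $\alpha\downarrow0$. The explicit formula follows from \eqref{e:Vsmall}.
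\end{proof}

\noindent\textbf{Proof of Lemma~\ref{l:poly}}
\begin{proof}
\emph{Variance.} Let an arm have mean $y$ and second-batch rewards $x_1,\dots,x_m$. The statistic $U_i(f)$ is the unique symmetric multilinear polynomial in the $x_l$ whose restriction to the diagonal is $f$. So if $f(x)=\sum_{r\le D}c_r(x-y)^r$, then
\[
U_i(f)=\sum_rc_r\binom mr^{-1}\sum_{|I|=r}\prod_{l\in I}(x_l-y).
\]
The products are orthogonal, and $\binom mr^{-1}\le(D/m)^r\le w^{2r}$. By Parseval's identity on a circle in the complex plane,
\[
\E\,U_i(f)^2\le\sum_rc_r^2w^{2r}\le\max_{|z-y|=w}|f(z)|^2 .
\]
For $i\in B_G$ and a grid point $t$, we have
\begin{equation}\label{e:range}
-4w\le y_i-t\le2w .
\end{equation}
So for $f=f_t$, the argument $\zeta$ of $T_D$ on this circle has $|\zeta|\le5/2$. The three-term recurrence gives $|T_D(\zeta)|\le(2|\zeta|+1)^D\le6^D$. Hence $\operatorname{Var}F_G(t)\le36^D|B_G|\le n^{1/4}|B_G|$.

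The sets $B_G$ of distinct long gaps are disjoint. By Chebyshev's inequality, $|F_G(t)-\E F_G(t)|<n$ holds for all long gaps, both sides and all grid points, except with probability
\[
2(2D^2+1)\,n^{-3/4}\le n^{-2/3}.
\]
Assume from now on that it holds.

\emph{Statement (1).} We have $|\hat a-a_1|\le w$, which covers candidate (i). If $t\ge a_1$, then $|f_t(y_i)|\le1$ for all $i\in B_G$ by \eqref{e:range}. So $F_G(t)<2n$, and $t$ is not a candidate of type (ii).

\emph{Statement (2).} Put
\[
\kappa_0=2w\Big(\cosh\frac{\log(8n/p)}{D}-1\Big),\qquad\kappa=\kappa_0+\frac{w}{D^2}.
\]
Since $8n/p\le16K$ and the argument of $\cosh$ is bounded, $\kappa$ has the stated order. If $a_p-\kappa_0<\hat a-w$, candidate (i) suffices. Otherwise let $t$ be the largest grid point at most $a_p-\kappa_0$. Then $t\ge a_p-\kappa$. The arms with means $a_1,\dots,a_p$ belong to $B_G$, and each has
\[
f_t(y_i)\ge T_D\Big(1+\frac{\kappa_0}{2w}\Big)=\cosh\log\frac{8n}{p}\ge\frac{4n}{p}.
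\]
Every other arm of $B_G$ has $f_t(y_i)\ge-1$ by \eqref{e:range}. Thus $\E F_G(t)\ge3n$, and $t$ is a candidate.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{l:moment}}
\begin{proof}
Map the $L+1$ extremal points of $T_L$ on $[-1,1]$ affinely to points $t_0,\dots,t_L$ of $[g,g+\omega]$. Let $\ell_j$ be the value at $g-\lambda$ of the $j$-th Lagrange basis polynomial for these nodes. The signs of the $\ell_j$ alternate, so interpolating the rescaled $T_L$ gives
\[
\sum_j|\ell_j|=T_L(1+2\lambda/\omega)\le\exp\big(2L\sqrt{\lambda/\omega}\big).
\]
The signed measure with mass $1$ at $g-\lambda$ and mass $-\ell_j$ at $t_j$ annihilates all polynomials of degree at most $L$. Its positive and negative parts therefore have equal mass, which is at most $\sum_j|\ell_j|$. Normalize them to obtain $\mu_1$ and $\mu_0$. Then (1) holds, and the first $L$ moments agree.

Put $y=\frac12+g$ and $\sigma^2=y(1-y)>1/5$. The likelihood ratio of mean $\frac12+d$ to mean $y$ is
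\[
\prod_{l=1}^m\big(1+(d-g)(x_l-y)/\sigma^2\big).
\]
Expand the product and average over $d$. The terms of degree at most $L$ are the same under $\mu_0$ and $\mu_1$, and $|d-g|\le\omega$. By orthogonality under mean $y$, the squared $L^2$ distance between the two averaged ratios is at most
\[
\sum_{r>L}\binom mr\frac{4\omega^{2r}}{\sigma^{2r}}
\le4\sum_{r>L}\Big(\frac{5em\omega^2}{L}\Big)^r\le4\sum_{r>L}4^{-r}\le4\cdot4^{-L}.
\]
The total variation distance is at most half of the $L^2$ distance, which proves (2).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:order}}
\begin{proof}
\emph{Upper bound.} Take batches of size $m=\lceil C'H/g^2\rceil$ with $C'$ large. Since $\epsilon\le1$, every outlier group satisfies
\begin{equation}\label{e:slack}
g(A)-\gamma(A)>\epsilon g(A)/2 .
\end{equation}
If $\delta<n^{-1/2}$, then $H\ge\epsilon^{-2}\log(n/\delta)/3$. All errors are then at most $\epsilon g/8$ with probability at least $1-\delta$, and Lemma~\ref{l:rank} applies with $s(G)=|G|$.

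Now let $\delta\ge n^{-1/2}$, and use the polynomial score. The choice of $m$ gives $w\le g/200$ and $\kappa\le\epsilon g/100$. Condition on a first batch in $\mathcal E$. Every group of margin at least $g$ is then ordered correctly relative to its blocks. Pair each empirical gap $G$ with the true gap in the same position, and let $\ell(G)$ be the length of the latter. A long gap has the same arms on its left as its true partner.

For a group $A$ of margin at least $g$, put $\kappa_A=\epsilon g(A)/100$. Call $G$ \emph{critical} for $A$ if it is a boundary gap or lies inside a block, and $|\ell(G)-g(A)|\le0.05\,g(A)$. Critical gaps are long. Let $\mathcal T$ be the following event: for every such $A$ and every thin side of a gap critical for $A$, the sample mean in (iii) is within $\kappa_A$ of its expectation.

We first show that $\mathcal T$ is likely. Consider the groups with margin in $[h,1.1h)$, where $h\ge g$, and let $A_0$ be the smallest of them under inclusion. By Lemma~\ref{l:nest}, a gap critical for any of them is a boundary gap of $A_0$ or lies in a block of $A_0$. Its true length is at least $0.95h$, while $\gamma(A_0)<1.1h$. Suppose that it is the gap $[z_j,z_{j+1}]$ of a block of $A_0$. If $j\ge k$, then $z_j-z_{j+1-k}\le0.15h$, so its left side is not thin. At most one such gap in the block has $j<k$, because $z_k-z_1<1.1h$. The same holds for right sides. Including the boundary gaps, at most $8$ thin sides are involved. Summing over $h=1.1^tg$ gives
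\[
\PP(\mathcal T^c)\le\sum_{t\ge0}16\exp\big(-2m(1.1^t\epsilon g/100)^2\big)\le\delta/2 .
\]

Assume now that $\mathcal T$ and the conclusion of Lemma~\ref{l:poly} hold, and that all second-batch errors are at most $w$. Including $\mathcal E$, the total failure probability is at most $\delta/2+n^{-2/3}+4n^{-3}\le\delta$. By Lemma~\ref{l:rank}, it suffices to show that the boundary scores of $A$ are at least $g(A)-2\kappa_A$ and that the scores inside its blocks are smaller than this.

Definition~\ref{d:poly} gives $|s(G)-\ell(G)|\le4w\le0.02g$ for every gap, which settles the gaps that are not critical. For a critical boundary gap $[a,a']$, Lemma~\ref{l:poly}(1) and $\mathcal T$ give $\tilde a\le a+\kappa_A$ and $\tilde a'\ge a'-\kappa_A$, as required.

Finally, consider a critical gap $[z_j,z_{j+1}]$ in a block $z_1\le\dots\le z_N$ of $A$. If $j\ge p$, Lemma~\ref{l:poly}(2) gives $\tilde a\ge z_{j-p+1}-\kappa_A$. If $j<p$, the left side is thin, because any arm below the block is at distance at least $g(A)$ from it. Candidate (iii) then gives $\tilde a\ge z_1-\kappa_A$. Arguing likewise on the right,
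\[
s(G)\le z_{\min(N,j+p)}-z_{\max(1,j-p+1)}+2\kappa_A .
\]
The two indices differ by at most $2p-1\le k$. So $s(G)\le\gamma(A)+2\kappa_A$, which is less than $g(A)-2\kappa_A$ by \eqref{e:slack}.

\smallskip
\emph{Lower bound.} We treat the three terms of $H$ in turn. Put $\gamma=g/(1+2\epsilon)$ and $\lambda=g-\gamma$. Then $\gamma\ge g/3$, $(1+\epsilon)\gamma<g$ and $\lambda\le2\epsilon g$. Arms that are not mentioned have mean $\frac12$. All means lie in $[\frac14,\frac34]$, where $\mathrm{kl}(x,y)\le6(x-y)^2$.

(a) Place one fixed arm at $\frac12-\gamma$ and a uniformly random other arm at $\frac12+g$. The latter is an outlier group, so the algorithm must identify it. By Fano's inequality \cite{tsy}, identifying one of $N$ laws $P_j$ with error at most $\delta$ requires
\[
(1-\delta)\log N-\log2\le\max_j\mathrm{KL}(P_j\|Q)
\]
for every law $Q$. Let $Q$ be the law with no arm at $\frac12+g$. This gives $\frac78\log(n-1)-\log2\le6m^*g^2$.

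(b) Give two fixed arms the means $(\frac12+g,\frac12-\gamma)$ or $(\frac12+\gamma,\frac12-g)$. The two cases require opposite orders of these arms. The Bretagnolle--Huber inequality \cite{tsy} states that
\[
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}
\]
for every event $E$. It gives $48m^*\epsilon^2g^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.

(c) Let $c_1$ be a small absolute constant, and put
\[
m=\Big\lfloor\frac{c_1\log^4K}{\epsilon^2g^2\log^3n}\Big\rfloor .
\]
If $mg^2<2\log n$, then (a) already bounds the last term of $H$. If $\log^4K\le\log^3n$, then (b) does. So assume that $mg^2\ge2\log n$ and $K\ge\exp(\log^{3/4}n)$. We show that $m$ pulls per arm do not suffice.

Take $L=\lceil3\log n\rceil$ and $\omega=\sqrt{L/m}/10$. Then $\omega\le g/6$, and
\[
\frac\lambda\omega\le20\,\epsilon g\sqrt{\frac mL}\le20\sqrt{c_1}\,\frac{\log^2K}{\log^2n}.
\]
For small $c_1$, this gives $\lambda\le\omega$ and $2L\sqrt{\lambda/\omega}\le\frac12\log K$. Lemma~\ref{l:moment} provides $\mu_0$ and $\mu_1$ with $\mu_1(\{\gamma\})\ge K^{-1/2}$ and total variation distance at most $n^{-2}$ per arm.

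Let $N=\lfloor(1-\rho)n/2\rfloor$. Give $N$ \emph{upper} arms the means $\frac12+d_i$ and $N$ \emph{lower} arms the means $\frac12-d_i'$. Under $P_+$, draw $d_i\sim\mu_0$ and $d_i'\sim\mu_1$ independently. Under $P_-$, exchange the two measures. The laws of the data are within total variation distance $1/n$.

Under $P_+$, the number of lower arms at $\frac12-\gamma$ is binomial with mean at least $N/\sqrt K\ge(1-\rho)k\sqrt K/4$. For large $n$, it is therefore at least $k$ with probability at least $0.9$. In that case, consider $k+1$ consecutive arms that are not upper arms. If one of them is at $\frac12$, they span at most $\gamma$. Otherwise they span at most $\omega+\lambda\le\gamma$. So the upper arms form an outlier group of margin at least $g$.

A valid algorithm thus ranks the first upper arm before the first lower arm with probability at least $0.9\cdot\frac78>\frac34$ under $P_+$. By symmetry, it does so with probability less than $\frac14$ under $P_-$. This contradicts the bound $1/n$ on the total variation distance.
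\end{proof}

\end{document}
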